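# OBLIQUE DECISION TREES DO NOT GENERALIZE TO NEW VARIATIONS: TIGHT BOUNDS FOR CONTINUOUS PARITY

Claude

*Autonomous unpublished manuscript*

On the $d$-bit parity task, a decision tree with axis-aligned splits trained on $n$ examples has generalization error at least $\frac12-\frac{n}{2^{d+1}}$. Bengio, Delalleau, and Simard proved this and left open the case of oblique splits and linear leaves. We settle that case for parity with continuous inputs (with binary inputs the extension is false). Every oblique tree trained on $n\le 2^d$ examples has error at least $\frac12-O\big(1/(1+\ln(2^d/n))\big)$, uniformly in $d$. Any fixed error below $\frac12$ therefore requires a constant fraction of $2^d$ examples. We construct trees that attain this bound, up to the constant, for large $d$ and all $n\ge 2^{d-d/(3\log_2 d)}$. The lower bound comes from a dimension-free inequality for convex sets. It also covers linear leaves, Gaussian inputs, and nearest-neighbor rules.

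*Key words:* oblique decision trees, curse of dimensionality, parity function, convex sets.

## 1. INTRODUCTION

A learning algorithm that cuts the input space into regions, and fits each region separately, needs data in every region it creates. How serious this is depends on the shapes that the regions may take. When a negative result is proved for boxes, one may hope to escape it with more flexible shapes, so that a single region serves many variations of the target. This hope is one motivation for *oblique* decision trees, whose nodes test linear combinations of the inputs (Breiman et al. 1984; Murthy, Kasif, and Salzberg 1994). A leaf of such a tree can be any convex polytope.

The starting point of this article is Theorem 1 of Bengio, Delalleau, and Simard (2010). Call $1-2\epsilon$ the *advantage* of a classifier with error $\epsilon$. Their theorem implies that a constant-leaves axis-aligned tree trained on $n$ examples of $d$-bit parity has advantage at most $n/2^d$. They expected their arguments to extend to splits that are not axis-aligned and to linear leaves, and left the proof open. Later work obtained similar bounds for separated data (Moshkovitz, Yang, and Chaudhuri 2021) and for larger grids (Lyu et al. 2024), as well as lower bounds for greedy training (Tan, Klusowski, and Balasubramanian 2024). These results also concern axis-aligned splits.

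Less is known about oblique splits. Counting connected components gives lower bounds for trees that make no mistakes (Dobkin and Lipton 1979; Ben-Or 1983), and Cucker and Grigoriev (1999) allow a small error in the supremum norm. Chattopadhyay et al. (2019) treat exact computation by lists of linear tests on binary inputs. When a fraction of the inputs may be misclassified, the closest tool is Nazarov's bound $O(\sqrt{\log k})$ on the Gaussian surface area of an intersection of $k$ halfspaces (Klivans, O'Donnell, and Servedio 2008; see also De, Nadimpalli, and Servedio 2023). Estimates of that kind control the logarithm of the size only up to a constant factor, so they do not distinguish $2^d$ leaves from $2^{d/100}$. We know of no earlier bound of order $2^d$ for oblique trees on parity at a fixed positive error.

The question must be posed with some care. On $\{0,1\}^d$, an oblique tree with $d+1$ leaves computes parity exactly, by thresholding the sum of the inputs. We therefore use the continuous form of the task, in which $x$ is uniform on $[-1,1]^d$ and the target is the sign of $x_1\cdots x_d$. Axis-aligned trees obey the same bound $n/2^d$ there. Our main result is that the best advantage of an oblique tree trained on $n$ examples is

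$$\Theta\left(\frac{1}{1+\ln(2^d/n)}\right).$$

The upper bound holds for all $n\le2^d$ (Theorem 1). The matching construction works for large $d$ and $n\ge 2^{d-d/(3\log_2d)}$ (Theorem 2). For fixed $\epsilon$ and large $d$, the number of examples needed for error $\epsilon$ is then $2^d\exp\big(-\Theta(\epsilon/(1-2\epsilon))\big)$. Oblique splits thus save only a factor independent of the dimension, although the inequality of Bengio et al. itself fails for them by an exponential margin.

## 2. DEFINITIONS

We write $|K|$ for the volume of a set in its ambient dimension. A nonnegative function $g$ is *log-concave* if $g((1-\lambda)s+\lambda t)\ge g(s)^{1-\lambda}g(t)^\lambda$ for $0<\lambda<1$.

*Definition 1 (Oblique Tree).* An oblique tree is a binary decision tree in which each internal node tests an affine inequality. It has *constant leaves* if each leaf outputs a fixed value in $\{-1,1\}$. This is assumed everywhere except in Section 4.2.

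*Definition 2 (Training).* A tree is trained on $n$ examples if every leaf contains at least one of them, and the prediction in each leaf is computed from the examples that it contains. The splits may be chosen in any way.

This is the convention of Bengio et al. (2010). It implies that the tree has at most $n$ leaves.

*Definition 3 (Continuous Parity Task).* The input $X$ is uniform on $[-1,1]^d$ and the target is $\chi(x)=\prod_i\operatorname{sgn}(x_i)$, with $\operatorname{sgn}(0)=1$. We use the symbol $\chi$ in every dimension. The generalization error of a classifier $T$ is $\epsilon=P(T(X)\ne\chi(X))$, and its advantage is $1-2\epsilon=E[T(X)\chi(X)]$.

Up to rescaling, this is the checkerboard task of Bengio et al. with two equal intervals per axis. Each of the $2^d$ orthants of the cube has volume 1.

*Definition 4 (Imbalance).* The imbalance of $K\subseteq[-1,1]^d$ is $\left|\int_K\chi\right|$. We will compare it with $\Psi(|K|)$, where

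$$c=2^{-24},\qquad L(v)=1+c\ln\max(v,1),\qquad \Psi(v)=\frac{v}{L(v)}\quad(v\ge0).$$

No attempt is made to optimize $c$.

## 3. INABILITY OF OBLIQUE TREES TO GENERALIZE

The argument of Dobkin and Lipton (1979) handles zero error. An open convex set on which $\chi$ is constant lies in a single orthant, so $2^d$ leaves are needed. To allow errors we need a robust form of this fact: a convex set much larger than an orthant contains the two labels in nearly equal proportions.

We will use three classical results.

- **Brunn–Minkowski** (see Gardner 2002). If $C\subset\mathbb R^{d-1}\times\mathbb R$ is bounded and convex, then $t\mapsto|\{y:(y,t)\in C\}|$ is log-concave.
- **Berry–Esseen** (see Feller 1971). Consider a sum of independent variables, each within 2 of its mean, with total variance $B^2$. Its distribution function differs from the normal one with the same mean and variance by at most an absolute constant times $1/B$. In particular, the sum falls in any interval of length 1 with probability $O(1/B)$.
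- **Khinchin** (see Feller 1971). A variable with an even density that is nonincreasing on $(0,\infty)$ is distributed as $RU$, where $U$ is uniform on $[-1,1]$ and $R>0$ is independent of $U$.

### 3.1. The Imbalance of a Convex Region

We begin with two one-dimensional estimates.

*Lemma 1.* The function $\Psi$ is nondecreasing and concave. For $V\ge1$, $z\ge0$ and $\theta=c/L(V)$,

$$\Psi(Vz)\le\Psi(V)\left[(1-2\theta)z+2\theta\sqrt z\,\right].\tag{1}$$

*Proof.* We have $\Psi(v)=v$ on $[0,1]$. For $v>1$, $\Psi'=(L-c)/L^2\in(0,1)$ and $\Psi''=-c(L-2c)/(vL^3)<0$. This proves the first claim.

Inequality (1) is trivial for $z=0$. For $z>0$ it is equivalent to

$$\frac{L(V)}{L(Vz)}-1\le2\theta\,(z^{-1/2}-1).$$

Put $w=|\ln z|$, and note that $\theta\le c\le\frac14$. If $z\ge1$, the left side is

$$-\frac{\theta w}{1+\theta w}\le-\frac{\theta w}{1+w/4}\le-2\theta(1-e^{-w/2}),$$

by the inequality $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$. If $z<1$, then $L(V)-L(Vz)\le cw$, which also gives $L(V)\le(1+cw)L(Vz)$. The left side is then at most

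$$\frac{cw}{L(Vz)}\le\theta w(1+cw)\le\theta\left(w+\frac{w^2}4\right)\le2\theta(e^{w/2}-1).\qquad\blacksquare$$

*Lemma 2.* Let $g$ be a log-concave probability density that vanishes outside $[-1,1]$, and let $I=\{t:g(t)\ge\frac1{64}\}$. Then $\int\sqrt g\le\frac12(1+|I|)$.

*Proof.* Let $W(s)=|\{g\ge e^{-s}\}|$, $s_1=\ln4$, $s_0=\ln64$ and $\Delta=W(s_0)-W(s_1)$. Since $\sup g\ge\frac12$, the sets $\{g\ge e^{-s}\}$ are nonempty intervals for $s\ge s_1$. Log-concavity of $g$ then makes $W$ concave on $[s_1,\infty)$. Hence $W(s)-W(s_0)\le\Delta(s-s_0)/\ln16$ for $s\ge s_0$, and

$$\int_{\mathbb R\setminus I}\sqrt g=\int_{s_0}^\infty\tfrac12e^{-s/2}\big(W(s)-W(s_0)\big)\,ds\le\frac{\Delta}{4\ln16}\le\frac\Delta8.$$

On $I$, write $\sqrt g=\frac12(1+g)-\frac12(1-\sqrt g)^2$. We have $g<\frac14$ on a part of $I$ of length $\Delta$, and there the subtracted term is at least $\frac18$. Thus $\int_I\sqrt g\le\frac12(1+|I|)-\frac\Delta8$. Adding the two bounds proves the lemma. ■

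*Proposition 1.* In every dimension $d$, every convex set $K\subseteq[-1,1]^d$ satisfies

$$\left|\int_K\chi\right|\le\Psi(|K|).$$

We first describe the idea. As in many dimension-free inequalities (e.g., Bobkov 1997), we remove one coordinate at a time, and we must lose nothing at each step. Slicing $K$ along the last coordinate does not suffice, because the slices may have only half the volume of $K$. There are two remedies. If the chords of $K$ in that direction are short, we slide them against the coordinate hyperplane before slicing, which produces large slices. This operation is Blaschke's *shaking* (see Campi, Colesanti, and Gronchi 2001). If the chords are long, the slices just above and just below the hyperplane nearly coincide. Their labels cancel, and the cancellation pays for the loss of volume.

*Proof.* We use induction on $d$. For $d=1$ the imbalance is at most $\min(|K|,1)\le\Psi(|K|)$.

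Let $d\ge2$. We may assume that $K$ is compact. We may also assume that $V=|K|>1$, since otherwise $\Psi(V)=V$. Put $\beta=1/L(V)$ and $\theta=c\beta$, so that $\Psi(V)=\beta V$. Write points as $(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $K^+=K\cap\{t\ge0\}$ and $K^-=K\cap\{t\le0\}$. Let $D^+$, $D^-$ and $D=D^+\cup D^-$ be the projections of $K^+$, $K^-$ and $K$ on the $y$ coordinates.

**Case 1: $\max(|D^+|,|D^-|)\ge16V$.** By reflection, assume $|D^+|\ge16V$. For $y\in D^\pm$, let $\ell_\pm(y)\in[0,1]$ be the length of the chord of $K^\pm$ over $y$. These functions are concave, so the sets $D^\pm_\lambda=\{y\in D^\pm:\ell_\pm(y)\ge\lambda\}$ are convex. Put

$$g_\pm(\lambda)=\frac{|D_\lambda^\pm|}V,\qquad p_\pm=\int_0^1g_\pm=\frac{|K^\pm|}V,$$

so that $p_++p_-=1$. By Fubini's theorem,

$$\int_K\chi=\int_0^1\left(\int_{D_\lambda^+}\chi-\int_{D_\lambda^-}\chi\right)d\lambda.$$

The induction hypothesis and (1) give

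$$\left|\int_K\chi\right|\le\Psi(V)\left[1-2\theta+2\theta\int_0^1\big(\sqrt{g_+}+\sqrt{g_-}\big)\right].\tag{2}$$

The set $\{(y,\lambda):y\in D^+,\ 0\le\lambda\le\ell_+(y)\}$ is convex, so $g_+$ is log-concave. Since $g_+(0)\ge16$,

$$4\sqrt{g_+(\lambda)}\le\sqrt{g_+(0)g_+(\lambda)}\le g_+(\lambda/2).$$

Integrating gives $\int_0^1\sqrt{g_+}\le p_+/2$. By Cauchy–Schwarz, $\int_0^1\sqrt{g_-}\le\sqrt{1-p_+}\le1-p_+/2$. The bracket in (2) is therefore at most 1.

**Case 2: $\max(|D^+|,|D^-|)<16V$.** Then $|D|\le32V$. Let $K_t=\{y:(y,t)\in K\}$. The function $g(t)=|K_t|/V$ is a log-concave probability density. Let $I$ be as in Lemma 2 and put $r=\max(|I|-1,0)$. Since $I$ is a subinterval of $[-1,1]$, it contains $(-r,r)$. Thus

$$\int\sqrt g\le1+\frac r2,\qquad g\ge\frac1{64}\ \text{ on }(-r,r).\tag{3}$$

Fix $\tau\in[0,r/2]$. We apply the induction hypothesis to the slices with $|t|\ge\tau$, and pair each remaining slice $K_t$ with $K_{-t}$:

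$$\left|\int_K\chi\right|\le\int_{|t|\ge\tau}\Psi(Vg(t))\,dt+\int_0^\tau|K_t\triangle K_{-t}|\,dt.\tag{4}$$

By (1) and (3), the first term is at most

$$\Psi(V)\left[(1-2\theta)\left(1-\frac\tau{32}\right)+2\theta\left(1+\frac r2\right)\right]\le\Psi(V)\left[1+\theta r-\frac\tau{64}\right].\tag{5}$$

If $r=0$, then $\tau=0$ and we are done. Assume $r>0$.

Let $[l(y),u(y)]$ be the chord of $K$ over $y\in D$, so that $u$ is concave and $l$ is convex. Put $A_t=\{y\in D:u(y)\ge t\}$ and $B_t=\{y\in D:l(y)\le t\}$. Then $K_t=A_t\cap B_t$, and for $t>0$,

$$K_t\triangle K_{-t}\subseteq(A_{-t}\setminus A_t)\cup(B_t\setminus B_{-t}).$$

The sets $A_t$ are the slices of the convex set $\{(y,t):y\in D,\ -1\le t\le u(y)\}$. So $a(t)=|A_t|$ is log-concave and nonincreasing on $[-1,1]$. On $(-r,r)$ we have $V/64\le a\le32V$, so $\ln a$ varies there by at most $\ln2048<8$. For $0<t\le r/2$, compare the slope of the concave function $\ln a$ on $[-t,t]$ with its slope on $[t,t']$, and let $t'$ increase to $r$. This gives

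$$\frac{\ln a(-t)-\ln a(t)}{2t}\le\frac8{r-t}\le\frac{16}r.$$

Consequently,

$$|A_{-t}\setminus A_t|=a(-t)-a(t)\le a(-t)\big(\ln a(-t)-\ln a(t)\big)\le2^{10}\,\frac{Vt}r.$$

The same bound holds for $|B_t\setminus B_{-t}|$, by reflection. The second term of (4) is thus at most $2^{10}V\tau^2/r$. Together with (5), this yields

$$\frac1V\left|\int_K\chi\right|\le\beta+c\beta^2r-\frac{\beta\tau}{64}+\frac{2^{10}\tau^2}r.$$

Choose $\tau=2^{-17}\beta r$, which is at most $r/2$. The right side becomes $\beta+(c-2^{-23}+2^{-24})\beta^2r=\beta$. ■

### 3.2. Curse of Dimensionality on the Continuous Parity Task

*Theorem 1.* On the continuous parity task, every oblique tree trained on $n\le2^d$ examples has generalization error at least

$$\frac12-\frac{1}{2\big(1+c\ln(2^d/n)\big)}.$$

The same bound holds for every classifier that is constant on each cell of a partition of the cube into at most $n$ convex sets.

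*Proof.* The leaves of an oblique tree are convex, so it suffices to prove the second statement. Let the cells be $K_1,\dots,K_n$, some of them possibly empty. By Proposition 1 and the concavity of $\Psi$, the advantage is at most

$$2^{-d}\sum_{i=1}^n\Psi(|K_i|)\le2^{-d}\,n\,\Psi(2^d/n)=\frac1{L(2^d/n)}.\qquad\blacksquare$$

*Corollary 1.* An oblique tree with generalization error at most $\epsilon<\frac12$ on the continuous parity task requires at least $2^d\exp\big(-\frac{2\epsilon}{c(1-2\epsilon)}\big)$ training examples.

*Proof.* This is clear if $n>2^d$. Otherwise, solve $1-2\epsilon\le1/(1+c\ln(2^d/n))$ for $n$. ■

For small $\epsilon$ the bound is $2^d(1-O(\epsilon))$. This has the same form as the bound $2^d(1-2\epsilon)$ that Bengio et al. obtain for axis-aligned trees.

### 3.3. Trees That Attain the Bound

One might suspect that the logarithm in Theorem 1 is an artifact of the proof. We now show that it is not.

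It is enough to count leaves. Given a tree with at most $n$ leaves, prune the branches of zero volume. In each remaining leaf, place one or more examples that carry the majority label of that leaf, and predict that label. The result is trained on $n$ examples in the sense of Definition 2, and its error is no larger.

Both of our constructions have the following form. We build a tree on the first $d'<d$ coordinates, denoted $x'$. Each of its leaves is either *discarded*, or *retained* with a sign $\sigma$. A discarded leaf predicts $+1$. This contributes nothing to the advantage, since the sign of $x_d$ is independent of $x'$. A retained leaf is split into the $2^{d-d'}$ orthants of the other coordinates $x''$, and predicts $\sigma\chi(x'')$. The advantage of the completed tree is

$$E\big[\sigma\,\chi(x')\,\mathbb 1_{x'\text{ is retained}}\big].\tag{6}$$

A set of $N$ affine inequalities can be imposed on the retained inputs by testing them in turn, at the cost of $N$ discarded leaves.

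The next identity lets such inequalities detect parity. It is the familiar decoding rule for a single parity check (see Conway and Sloane 1982). Let $\mathcal O=\{\xi\in\{-1,1\}^m:\prod_i\xi_i=-1\}$.

*Lemma 3.* For $\alpha_1,\dots,\alpha_m>0$ and $y\in\mathbb R^m$,

$$\max_{\xi\in\mathcal O}\sum_i\alpha_i\xi_iy_i=\sum_i\alpha_i|y_i|-2\cdot\mathbb 1_{\chi(y)=1}\min_i\alpha_i|y_i|.$$

*Proof.* If $\chi(y)=-1$, the sign vector of $y$ belongs to $\mathcal O$. Otherwise every $\xi\in\mathcal O$ disagrees with it somewhere, and the best choice disagrees only where $\alpha_i|y_i|$ is smallest. ■

*Proposition 2.* For $1\le m<d$, there is an oblique tree with at most $2^{m-1}+2^{d-m}$ leaves and advantage at least $m^{-3/2}/15$.

*Proof.* Take $d'=m$. Retain $y=x'$, with $\sigma=1$, if $\langle\xi,y\rangle\le a$ for all $\xi\in\mathcal O$. Put $S=\sum_i|y_i|$ and $\mu=\min_i|y_i|$. Given the absolute values of the coordinates, $\chi(y)$ is a fair sign. By (6) and Lemma 3, the advantage is $\frac12P(S-2\mu\le a<S)$.

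Chebyshev's inequality and a union bound show that, with probability at least $1-\frac1{12}-\frac12=\frac5{12}$, both $|S-\frac m2|\le\sqrt m$ and $\mu\ge\frac1{2m}$. Choose $a$ uniformly in $[\frac m2-2\sqrt m,\frac m2+\sqrt m]$. On the event above, this interval contains $[S-\frac1m,S)$. The mean advantage is thus at least $\frac12\cdot\frac5{12}\cdot\frac13m^{-3/2}>m^{-3/2}/15$, and some $a$ does at least as well. ■

*Proposition 3.* There are an absolute constant $c_1>0$ and an integer $m_0\ge1$ with the following property. If $m\ge m_0$ and $d\ge m\log_2(8m)$, then some oblique tree has at most $2^{d-m/2}$ leaves and advantage at least $c_1/m$.

Proposition 2 loses a factor $\sqrt m$ because $S$ fluctuates by that much, so that few inputs lie near the boundary of the retained region. To recover this factor, the tree will choose the $m$ coordinates that it leaves unsplit. It takes the best of exponentially many candidate sets. After centering, the best score fluctuates by only a constant. The analysis uses Shannon's random coding method, with a change of measure and a Berry–Esseen estimate as in Polyanskiy, Poor, and Verdú (2010).

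*Proof.* **Scores.** Take $d'=2m$ and arrange these coordinates in pairs $(x_{i,1},x_{i,-1})$, $1\le i\le m$. A *word* $w\in\{-1,1\}^m$ divides them into $y^w=(x_{i,w_i})_i$ and $v^w=(x_{i,-w_i})_i$. Put $z_i=|x_{i,-1}|-|x_{i,1}|$, so that $w_iz_i=|v_i^w|-|y_i^w|$. Define

$$\varphi(u)=u-\ln\cosh u=\ln(1+\tanh u),\qquad J_w=\sum_i\varphi(w_iz_i).$$

Since $\cosh$ is even and $\|v^w\|_1+\|y^w\|_1$ does not depend on $w$,

$$J_w-J_{w'}=2\big(\|v^w\|_1-\|v^{w'}\|_1\big).\tag{7}$$

On $[-1,1]$ we have $\varphi'\ge\frac15$ and $-1\le\varphi''<0$. Let $u\mapsto\alpha_tu+b_t$, for $1\le t\le m$, be the tangents to $\varphi$ at the midpoints of $m$ equal subintervals of $[-1,1]$. Their minimum $\tilde\varphi$ satisfies $\varphi\le\tilde\varphi\le\varphi+\frac1m$ there. Hence $\tilde J_w=\sum_i\tilde\varphi(w_iz_i)$ lies in $[J_w,J_w+1]$.

**The tree.** Its parameters are a number $a$ and words $w^1,\dots,w^k$. Put $\eta=\frac1{20m}$.

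1. *Selection.* Run through the thresholds $R=m,m-\eta,\dots,0$. For each $R$, run through $j=1,\dots,k$. For each $j$, run through $s\in\{-1,1\}^m$ and test $\langle s,v^{w^j}\rangle\ge R$. Stop at the first success. One occurs at the latest when $R=0$.

2. *Trimming.* Let $(R,j,s)$ be the selected triple, and write $w=w^j$, $v=v^w$ and $y=y^w$. Retain the input, with $\sigma=\prod_is_i$, if $s_iv_i\ge0$ for all $i$ and

$$\sum_i\big(\alpha_{t_i}(s_iv_i-\xi_iy_i)+b_{t_i}\big)\ge a\quad\text{for all }t\in\{1,\dots,m\}^m,\ \xi\in\mathcal O.\tag{8}$$

There are $(20m^2+1)k2^m$ triples. Each leads to one retained leaf and at most $m+m^m2^{m-1}\le(2m)^m\le2^{d-2m}$ discarded leaves. The number of leaves of the completed tree is therefore at most

$$2(20m^2+1)\,k\,2^{d-m}.\tag{9}$$

**The advantage.** We ignore the null set where a coordinate vanishes. On retained inputs $s=\operatorname{sgn}v$, so $\sigma\chi(x')=\chi(y)$.

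Since $\max_s\langle s,v^{w^j}\rangle=\|v^{w^j}\|_1$, the selected pair $(R,j)$ depends only on the absolute values of the coordinates. The selected $s$ depends in addition only on $v$. Condition on the absolute values and on $v$. Then $\chi(y)$ is a fair sign.

If $s\ne\operatorname{sgn}v$, the input is discarded. Otherwise, by Lemma 3, the smallest left side in (8) equals $\tilde J_w$ when $\chi(y)=-1$, and is at least $\tilde J_w+\frac25\min_i|y_i|$ when $\chi(y)=1$. The conditional contribution to (6) is thus never negative, and it equals $\frac12$ if

$$s=\operatorname{sgn}v\quad\text{and}\quad\tilde J_w<a\le\tilde J_w+\tfrac25\min_i|y_i|.\tag{10}$$

Call $x'$ *good* if all its coordinates have absolute value at least $\eta$ and $\sum_iz_i^2\ge m/12$. The first condition fails with probability at most $\frac1{10}$. Since $Ez_i^2=\frac16$, so does the second when $m$ is large. Put $\delta=\frac25\eta=\frac1{50m}$, and define

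$$E_w=\{x'\text{ is good},\ \tilde J_w<a\le\tilde J_w+\delta\},$$

$$F_j=E_{w^j}\cap\{J_{w^l}<a-3\text{ for all }l\ne j\}.$$

On $E_w$ we have $a-2\le J_w<a$, so the events $F_j$ are disjoint.

On $F_j$, (7) shows that $\|v^{w^j}\|_1$ exceeds every other $\|v^{w^l}\|_1$ by more than $\frac12$. The selection therefore stops at index $j$, with $R>\|v\|_1-\eta$. Every $s\ne\operatorname{sgn}v$ has $\langle s,v\rangle\le\|v\|_1-2\eta<R$, so the selected $s$ is $\operatorname{sgn}v$. Hence (10) holds on $F_j$, and

$$\text{advantage}\ \ge\ \frac12\sum_{j=1}^kP(F_j).\tag{11}$$

**Choice of the words.** Draw the words independently and uniformly. Let $P$ now also denote the joint law of $x'$ and one such word $w$, and let $Q$ have density $e^{J_w}=\prod_i(1+w_i\tanh z_i)$ with respect to $P$. Under $Q$, the input $x'$ is still uniform. Given $x'$, the $w_i$ are independent with means $\tanh z_i$.

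For good $x'$, the conditional variance of $J_w$ under $Q$ is $\sum_iz_i^2(1-\tanh^2z_i)\ge m/30$. Each term $\varphi(w_iz_i)$ lies in $[\varphi(-1),\varphi(1)]$, an interval of length 2. By Berry–Esseen, $Q(u\le J_w<u+1\mid x')=O(1/\sqrt m)$ uniformly in $u$. Summing over $u=a-3,a-2,\dots$, we obtain an absolute constant $C$ such that, for all good $x'$,

$$P(J_w\ge a-3\mid x')=E_Q\big[e^{-J_w}\mathbb 1_{J_w\ge a-3}\mid x'\big]\le\frac{Ce^{-a}}{\sqrt m}.$$

Take $k=\lceil\sqrt m\,e^a/(2C)\rceil$. Given a good $x'$ and the word $w^j$, a union bound shows that the other $k-1$ words all have scores below $a-3$ with probability at least $\frac12$. By (11), the advantage averaged over the words is at least

$$\frac k4P(E_w)=\frac k4E_Q\big[e^{-J_w}\mathbb 1_{E_w}\big]\ge\frac{ke^{-a}}4Q(E_w)\ge\frac{\sqrt m}{8C}\,Q(E_w).\tag{12}$$

**Choice of $a$.** Under $Q$, the terms $\varphi(w_iz_i)$ are independent and identically distributed, with variance at most 1. By Jensen's inequality, their mean $\rho$ satisfies

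$$\rho\le\ln E_P(1+w_1\tanh z_1)^2=\ln(1+E\tanh^2z_1)\le\tfrac16.$$

By Chebyshev's inequality, with $Q$-probability at least $1-\frac14-\frac15>\frac12$, the input is good and $|J_w-\rho m|\le2\sqrt m$. Choose $a$ uniformly in $[\rho m-2\sqrt m,\rho m+4\sqrt m]$. On the event just described, this interval contains $(\tilde J_w,\tilde J_w+\delta]$. The mean of $Q(E_w)$ over $a$ is therefore at least $\delta/(12\sqrt m)$.

By (12), some $a$ in this interval and some choice of words give advantage at least $\delta/(96C)$, which is $c_1/m$ with $c_1=1/(4800C)$. Finally, $k\le e^{m/6+O(\sqrt m)}$ and $e^{1/6}<\sqrt2$. So (9) is at most $2^{d-m/2}$ for large $m$. ■

*Theorem 2.* There are absolute constants $c_2>0$ and $d_0$ with the following property. If $d\ge d_0$ and $2^{d-d/(3\log_2d)}\le n\le2^d$, then some oblique tree trained on $n$ examples of the continuous parity task has generalization error at most

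$$\frac12-\frac{c_2}{1+\ln(2^d/n)}.$$

*Proof.* Let $m=\max\big(m_0,\lceil2\log_2(2^d/n)\rceil\big)$. For large $d$ we have $m\le d/\log_2d$ and $8m\le d$, so that $m\log_2(8m)\le d$. Proposition 3 gives a tree with at most $2^{d-m/2}\le n$ leaves and advantage at least $c_1/m$. It remains to note that $m=O(1+\ln(2^d/n))$. ■

*Corollary 2.* Let $N(\epsilon,d)$ be the least $n$ for which an oblique tree trained on $n$ examples has error at most $\epsilon$. There is an absolute constant $c_3>0$ such that, for every $\epsilon\in(0,\frac12)$ and all sufficiently large $d$,

$$c_3\,\frac{\epsilon}{1-2\epsilon}\ \le\ \ln\frac{2^d}{N(\epsilon,d)}\ \le\ \frac2c\cdot\frac{\epsilon}{1-2\epsilon}.$$

*Proof.* The right inequality is Corollary 1. For the left one, put $\gamma=1-2\epsilon$ and $\gamma_0=c_1/m_0$.

If $\gamma\le\gamma_0$, apply Proposition 3 with $m=\lfloor c_1/\gamma\rfloor$. This gives $N\le2^{d-c_1/(4\gamma)}$.

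If $\gamma>\gamma_0$, use the axis-aligned tree that isolates the first $\lceil\gamma2^d\rceil$ orthants in lexicographic order and predicts majority labels. It has advantage at least $\gamma$ and at most $\lceil\gamma2^d\rceil+d$ leaves. For large $d$ this is at most $\sqrt\gamma\,2^d\le e^{-\epsilon}2^d\le e^{-\gamma_0\epsilon/\gamma}2^d$. ■

## 4. DISCUSSIONS

### 4.1. Oblique versus Axis-Aligned Trees

The imbalance of a box is a product of one-dimensional imbalances, so it is at most 1. This is why axis-aligned trees have advantage at most $n/2^d$ on the continuous task, as they do on the binary one. For that class the bound of Bengio et al. is essentially exact, and Theorem 1 does not replace it.

The two classes need the same number of examples at a fixed error, up to a factor independent of $d$. They differ sharply near chance level. To reach a small advantage $\gamma$, an axis-aligned tree can save a factor $1/\gamma$ on the $2^d$ examples, whereas an oblique tree can save $e^{\Theta(1/\gamma)}$. Moreover, Proposition 2 with $m=\lceil d/2\rceil$ gives advantage at least $d^{-3/2}/15$ with at most $2^{d/2+1}$ leaves, where axis-aligned trees are limited to $2^{1-d/2}$. No bound of the form $C(n/2^d)^\kappa$, with constants $C,\kappa>0$, can therefore hold for oblique trees.

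### 4.2. Linear Leaves, Other Inputs, and Nearest Neighbors

Theorem 1 uses only the convexity of the regions. It thus applies to trees whose nodes choose the largest of several linear discriminants. It also applies to the Euclidean nearest-neighbor rule with $n$ prototypes, wherever they are placed. Linear leaves and many other input distributions are covered as well.

*Proposition 4.* Let the coordinates of $X$ be independent, each with an even density that is nonincreasing on $(0,\infty)$, for example uniform or Gaussian. Let $f$ be affine on each cell of a partition of $\mathbb R^d$ into at most $n$ convex sets, and put $\gamma=1/L(2^{d-1}/n)$. Then

$$P\big(\operatorname{sgn}f(X)\ne\chi(X)\big)\ge\frac{1-\gamma}2,\qquad E\big(f(X)-\chi(X)\big)^2\ge(1-\gamma)^2.$$

Theorem 1 and Corollary 1 also hold unchanged for such inputs.

*Proof.* By Khinchin's theorem, write $X_i=R_iU_i$ and condition on the $R_i$. The map $U\mapsto X$ is then linear and preserves $\chi$, and it pulls convex cells back to convex cells. Applying Theorem 1 to $U$ and averaging proves the last claim.

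For each $u\in[-1,1]$, the classifier $\operatorname{sgn}(f-u)$ is constant on the cells of a partition into at most $2n$ convex sets. Its advantage is thus at most $\gamma$ (trivially so if $2n>2^d$). Taking $u=0$ gives the first inequality.

The average of these classifiers over $u\in[-1,1]$ is $\bar f$, the function $f$ clipped to $[-1,1]$. Hence $E|f-\chi|\ge E|\bar f-\chi|=1-E[\bar f\chi]\ge1-\gamma$. The second inequality follows by Cauchy–Schwarz. ■

### 4.3. Limits of the Results

Theorem 2 shows that suitable trees and training sets exist. It does not say that a greedy algorithm finds them from random examples, and it is proved only for uniform inputs. For $n=2^{\alpha d}$ with fixed $\alpha\in(\frac12,1)$, we locate the best advantage only between the orders $d^{-3/2}$ and $d^{-1}$. Finally, the constant $c$ is far too small for Theorem 1 to be informative in dimensions of practical size, and its best value remains unknown.

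## 5. CONCLUSION

The conclusion that Bengio et al. (2010) reached for axis-aligned trees extends to oblique splits and linear leaves once the inputs are continuous. Any fixed advantage on parity requires a number of examples proportional to the number of orthants. The dependence on the error changes, however, and we determined it up to constant factors in the exponent. The obstruction is convexity itself: a convex region with the volume of $V>1$ orthants can favor one label on only an $O(1/\ln V)$ fraction of its volume. A model that predicts one label per region can therefore learn this task from $o(2^d)$ examples only if its regions are not all convex.
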